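\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}

\title{A sharp densification threshold for forest fire models of a social network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the forest fire model, each newcomer to a network links to every node reached by a random cascade. Simulations suggest that after $t$ arrivals the number of arcs can grow like $t^c$ with $1<c<2$. We locate the densification threshold exactly when a burning node has one budget for its in-links and out-links and a newcomer takes further ambassadors with any positive probability. If the mean budget is less than one, the number of arcs is linear. If it is greater than one, then with positive probability the network keeps a clique of linear size forever and has bounded effective diameter. Thus the exponent of the expected number of arcs jumps from 1 to 2. For separate forward and backward budgets with means $a$ and $b$, we obtain the same dense phase when $b+ab>1$, while $b+a>1$ is necessary.
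\end{abstract}

\section{Densification in social networks}

Leskovec, Kleinberg and Faloutsos \cite{LKF05,LKF07} observed that many real networks become denser as they grow and that their typical distances do not increase. They proposed the forest fire model as an explanation. A newcomer picks a random existing node, its \emph{ambassador}, starts a ``fire'' there, and links to every node that burns. In simulations the model shows a sharp transition from sparse graphs to densifying ones. It also reproduces the community structure of large networks \cite{LLDM}.

For these reasons the model is used to test algorithms. Elkin, Pong and Vavasis \cite{EPV} tested their convex relaxation for finding influential nodes on a two-layer simplification of it, perturbed by random arcs. They pointed out that the graph properties of the model had not been established, and they asked whether the model can be analyzed at all. In their simplification the fire follows a single path. We study the graph produced when the fire branches, and we also use a small supply of random arcs.

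Little has been proved about this graph. Kanade et al.\ \cite{Kanade} showed that the distance to the seed graph can stay bounded in a restricted version of the model. Lambiotte et al.\ \cite{Lambiotte} found a densification transition in a copying model, where the fire stops after one step and the expected number of edges obeys a linear recursion. The forest fire model has no such recursion. It is also not monotone, since an additional arc can divert a fire into a dead end.

We show that the threshold nevertheless has a simple form. We treat the burning rule of \cite{LKF05}, which includes the undirected forest fire model (see, e.g., \cite{Schoenebeck}), and the rule of \cite{LKF07}. We use the multiple-ambassador extension proposed in those papers, with an arbitrarily small probability of a further ambassador. Under the first rule, the expected number of arcs is quadratic if and only if a burning node tries to ignite more than one neighbor on average. The answer does not depend on the backward burning ratio. Under the second rule our necessary and sufficient conditions leave a gap. The dense phase is obtained with positive probability from a single node, and with probability close to 1 from a suitable finite seed.

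The proof follows a clique of nodes whose fires were very large. A fire that gets going in this clique burns all of its recent members and still has unprocessed nodes left over. Those nodes have few unburned neighbors, so they push the fire into the sparse part of the graph. This turns a constant fraction of all nodes into starting points for large fires, and the clique keeps pace with the network.

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:hubs} sets up an induction. Section~\ref{sec:fire} analyzes one fire, and Section~\ref{sec:epoch} completes the induction.

\section{The forest fire model}\label{sec:model}

The graph $G_t$ has nodes $1,\ldots,t$, and every arc points from a newer node to an older one. Unless a seed graph is specified, we start from a single node. Node $v=t+1$ runs a fire in $G_t$, with all nodes initially unmarked.
\begin{enumerate}
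\item Draw an ambassador uniformly from $G_t$. If it is unmarked, mark it and process it.
\item To \emph{process} $u$, select some unmarked neighbors of $u$ by the burning rule and mark them. Then process them recursively, one after another, in uniformly random order.
\item When the recursion has ended, return to 1 with probability $\eps$. Otherwise stop.
\end{enumerate}
Then $v$ sends an arc to each node of the set $F(v)$ of marked, or \emph{burned}, nodes. There are two burning rules.

\emph{Pooled rule.} Draw a random integer $X\ge0$. Select $X$ unmarked neighbors successively, with weight 1 for an out-neighbor and weight $r\in(0,1]$ for an in-neighbor. Put $\mu=\E X$. This is the rule of \cite{LKF05}, with the backward burning ratio $r$ read as a weight per link. The case $r=1$ is the undirected model.

\emph{Split rule.} Draw independent random integers $X,Y\ge0$. Select $X$ unmarked out-neighbors and $Y$ unmarked in-neighbors uniformly. Put $a=\E X$, $b=\E Y$ and $\mu=a+b$. In \cite{LKF07}, $X$ and $Y$ are geometric with $a=p/(1-p)$ and $b=q/(1-q)$. In estimates that cover both rules, we set $r=1$ for this rule.

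In both rules the draws are fresh each time, and all available neighbors are selected if there are too few. We make the following assumptions.
\begin{enumerate}
\item[{\bf A1}] $0<\eps<1$.
\item[{\bf A2}] $X$ and $Y$ have exponentially decaying tails and take each of the values $0,1,2$ with positive probability.
\end{enumerate}
Let $e_t$ be the number of arcs of $G_t$. We begin with the easy case.

\begin{theorem}\label{thm:sparse}
Assume {\bf A1} and {\bf A2}. If $\mu<1$, then $e_t=\Theta(t)$ almost surely and in expectation. If $\mu=1$, then $\E e_t=O(t^{3/2})$.
\end{theorem}
\begin{proof}
The number of nodes burned from one ambassador is dominated by the total size $Z$ of a Galton--Watson process with offspring $X$ or $X+Y$. If $\mu<1$ then $\E Z<\infty$, and the strong law of large numbers applies. If $\mu=1$, the classical estimate $\Pr(Z>x)=O(x^{-1/2})$ gives $\E\min(Z,t)=O(\sqrt t)$.
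\end{proof}

Our main result is the following. Cliques and distances ignore the directions of arcs.

\begin{theorem}\label{thm:dense}
Assume {\bf A1} and {\bf A2}. Suppose that $\mu>1$ under the pooled rule, or that $b+ab>1$ under the split rule. There is a $c>0$ such that, with positive probability, both of the following hold.
\begin{enumerate}[{\rm (a)}]
\item For all large $t$, the graph $G_t$ contains a clique with at least $ct$ nodes.
\item For every $\eta>0$ there is a constant $d$ such that, for all large $t$, all but $\eta t$ nodes of $G_t$ are within distance $d$ of one another.
\end{enumerate}
In particular $\E e_t=\Theta(t^2)$. The probability can be made arbitrarily close to $1$ by starting from a suitable finite seed.
\end{theorem}

\begin{remark}
Under the pooled rule, $\log \E e_t/\log t$ tends to $1$ for $\mu<1$ and to $2$ for $\mu>1$. An intermediate exponent can occur only at $\mu=1$. Under the split rule with geometric budgets, the graph is sparse if $2p+2q-3pq<1$, and Theorem~\ref{thm:dense} applies if $q>(1-p)(1-q)$. For $p=q$ these conditions read $p<1/3$ and $p>(3-\sqrt5)/2\approx0.382$.
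\end{remark}

From now on we assume the hypotheses of Theorem~\ref{thm:dense}.

\section{Hubs and epochs}\label{sec:hubs}

A \emph{step} is the selection made by one node. Between steps, the marked nodes that have not had their turn are \emph{waiting}. They form a stack: a node marked while $u$ is waiting has its turn before $u$. The \emph{subfire} of $u$ consists of the step of $u$ and all steps that follow from it recursively. Given the past, it is a subfire in the graph induced by $u$ and the unmarked nodes. Nodes that wait at the same moment have disjoint subfires.

For an unmarked neighbor $y$ of the node being processed, let $Z(y)$ count the unmarked neighbors that compete with $y$, including $y$. These are all unmarked neighbors under the pooled rule, and those on the same side (in or out) under the split rule. By {\bf A2} there is a $\kappa\in(0,1)$ such that, in a graph with $t$ nodes,
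\begin{equation}\label{eq:rule}
\begin{array}{ll}
\Pr(\mbox{select nothing})\ge\kappa, & \Pr(\mbox{select exactly }y)\ge\kappa/Z(y),\\[2pt]
\Pr(y\mbox{ is selected})\le1/(\kappa Z(y)), & \Pr(\mbox{select exactly }y,y'\mbox{ in this order})\ge\kappa/t^2.
\end{array}
\end{equation}
Neighbors on the same side are treated symmetrically.

We use a standard martingale inequality (cf.\ \cite{Freedman}). Let $\xi_1,\xi_2,\ldots$ be adapted variables in $[0,M]$. Let $\Sigma_j$ be their partial sums and $\hat\Sigma_j$ the partial sums of their conditional expectations. For $0<\eta\le1$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:mart}
(1-\eta)\hat\Sigma_j-\ell M/\eta\le\Sigma_j\le(1+\eta)\hat\Sigma_j+\ell M/\eta\qquad\mbox{for all }j.
\end{equation}
This follows from $\E e^{x\xi/M}\le\exp((e^x-1)\E\xi/M)$ with $x=\pm\eta$ and the maximal inequality for nonnegative supermartingales.

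Let $\Gamma_t$ be the subgraph of $G_t$ that joins each node outside the seed to its first ambassador and, if there is one, its second. It is known that a few random edges give a connected graph good expansion \cite{KRS}. We need the following form of this principle.

\begin{lemma}\label{lem:sep}
For every $\delta>0$ there is a $\gamma=\gamma(\delta)\in(0,\delta]$ such that the following holds with probability $1-e^{-\Omega(t)}$, uniformly in the seed. There is no partition $B\cup V_1\cup V_2$ of the nodes in which $B$ contains the seed, $|B|\le\gamma t$, $|V_1|,|V_2|\ge\delta t$, and no edge of $\Gamma_t$ joins $V_1$ to $V_2$.
\end{lemma}
\begin{proof}
Put $\eta=\eps\delta^2/2$. For small $\gamma$ there are at most $e^{\eta t/2}$ choices of $B$. For fixed $B$, the number of nodes whose first ambassador is in $B$ is a sum of independent indicators with mean at most $\gamma t(1+\ln(1/\gamma))+1$. For small $\gamma$ it exceeds $\eta t$ with probability at most $e^{-\eta t}$. So we may assume that, for every $B$, the forest of first ambassadors has at most $\eta t$ components outside $B$.

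The sets $V_1,V_2$ must be unions of these components, which leaves at most $2^{\eta t}$ choices for each $B$. Second ambassadors are independent of first ones, and none of them crosses from one set to the other with probability at most $\exp(-\eps|V_1||V_2|/t)\le e^{-2\eta t}$. A union bound finishes the proof.
\end{proof}

Our seed has $2^{i_0}$ nodes. Each odd node points to all earlier nodes, and each even node points only to its predecessor. The process started from a single node produces this graph with positive probability, because a newcomer may have any list of ambassadors and each of them may select nothing.

\emph{Epoch} $j$ consists of the nodes in $(2^j,2^{j+1}]$. Every node will be either a \emph{hub} or \emph{ordinary}, and $H_j$ denotes the set of hubs of epoch $j$. In the seed, the hubs are the odd nodes. The remaining definitions involve constants $\alpha,\beta,\beta'>0$ and an integer $w\ge3$.
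\begin{itemize}
\item $S_j$ is the set of ordinary nodes in $(2^{j+1-w},2^j]$ with at least $\beta2^j$ in-neighbors in $H_{j-1}$.
\item A node $v$ of epoch $j\ge i_0$ is a hub if $F(v)$ contains all earlier hubs of epochs $j-w+1,\ldots,j$ and at least $\beta'2^j$ nodes of $S_j$.
\end{itemize}
A graph $G_t$ with $2^i\le t<2^{i+1}$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[{\bf R1}] $|H_{j-1}|\ge\alpha2^j$ and $|S_j|\ge\beta2^j$ for $3\le j\le i$.
\item[{\bf R2}] For $i_0\le j\le i$, the ordinary nodes of epoch $j$ have total out-degree at most $2^jj^{14}$.
\end{enumerate}
We will have $\alpha\le1/4$ and $\beta'\le\beta\le1/8$. Hence the seed is regular, and its hubs in epochs $j\ge3$ satisfy the definition above.

The constants are chosen in the following order. Let $\gamma=\gamma(1/4)$, let $\theta$ be the constant of Lemma~\ref{lem:survive}, and put
\[
\alpha=\theta\min(\gamma,\kappa)/1000.
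\]
Then $\beta$ is fixed in Lemma~\ref{lem:sources} and $\beta'$ in Lemma~\ref{lem:hub}. Next $w$ is taken large, and finally $i_0$. Unless we say otherwise, $c$ and $C$ denote positive constants that do not depend on $\beta$, $\beta'$ or $w$.

Fix an epoch $i\ge i_0$ and write
\[
n=2^i,\qquad\lambda=i^2,\qquad Q=H_{i-w}\cup\cdots\cup H_i,
\]
where $H_i$ contains the hubs that have arrived so far. Each $H_j$ is a clique, and each node of $H_{i-1}$ is adjacent to every other node of $Q$. A \emph{$Q$-step} is a step of a node of $Q$.

A node is \emph{young} if it is greater than $n2^{1-w}$. An ordinary node is \emph{light} if its out-neighbors and ordinary in-neighbors number at most $D=\lambda^{m+10}$, where $m$ is a constant fixed in Lemma~\ref{lem:many}. In a regular graph at most $3n\lambda^7$ arcs have an ordinary tail, so at most $6n\lambda^7/D$ ordinary nodes are not light.

We write w.o.p.\ (with overwhelming probability) for probability $1-n^{-\omega(1)}$. Polynomially many such events hold simultaneously w.o.p. We apply \eqref{eq:mart} with $\ell=\lambda$ unless stated otherwise. W.o.p.\ no step selects more than $\lambda$ nodes, no fire has more than $\lambda$ ambassadors, and $\Gamma_{2n}$ has maximum degree at most $\lambda$.

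For a set $A$ fixed before a fire, w.o.p.\ at every moment of that fire
\begin{equation}\label{eq:marked}
\#\{\mbox{marked nodes of }A\}\le C\bigl(\#\{\mbox{steps of nodes of }A\}+\lambda^2\bigr).
\end{equation}
Indeed, by \eqref{eq:rule} the expected number of nodes of $A$ selected at a step is at most $\kappa^{-2}$ times the probability that the selection consists of a single node of $A$. Such a node is processed next. Two applications of \eqref{eq:mart} give \eqref{eq:marked}.

\section{A single fire}\label{sec:fire}

Throughout this section the fire runs in a regular graph $G=G_t$ with $n\le t<2n$. We first show that a subfire started at a typical hub is supercritical, whichever nodes have already been marked.

\begin{lemma}\label{lem:survive}
There is a $\theta>0$, depending only on the burning rule, such that for every $L$ there is a $C_L$ with the following property. Let $U$ be a set of nodes and let $B\subset U$ consist of at least $n/K$ hubs, where $K\ge2$ is at most a fixed power of $\lambda$. Start a subfire in $G[U]$ at a uniformly random node of $B$.
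\begin{enumerate}[{\rm (a)}]
\item With probability at least $\theta$ it burns $L$ hubs greater than $nK^{-C_L}$.
\item If $U$ omits at most one node and $B\subset(n/64,2n]$, then with probability at least $\theta$ it burns $L$ hubs greater than $n\alpha^{C_L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We draw the randomness in advance, as in the live-edge description of cascades \cite{Kempe}. Give each node its budgets and random lists of its neighbors in $U$: one list ordered by weighted sampling under the pooled rule, and two uniformly ordered lists under the split rule. A node selects the first unmarked entries of its lists. After its step, the first $X$ (respectively $Y$) entries are marked, whether or not this node selected them. Hence every node that can be reached from the start through such entries burns.

Consider the following branching process. Under the pooled rule each individual has $X$ children. Under the split rule each individual has $Y$ backward children, and the root and the backward children also have $X$ forward children. In the second case the mean matrix is $\left(\begin{smallmatrix}b&a\\ b&0\end{smallmatrix}\right)$, so the process is supercritical in both cases. Let $4\theta$ be its survival probability. Choose $M$ so that, with probability at least $2\theta$, it reaches depth $2L$ and has at most $M$ individuals up to that depth. Condition on such a tree, cut at depth $2L$.

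Label the root by the starting node. Label each child by an independent random neighbor of its parent's label, drawn like the first entry of the appropriate list. A list can be generated by deleting repetitions from independent draws. So if all labels are distinct, all of them burn.

For $J\ge2$, call a node of $U$ \emph{$J$-poor} if it is at most $n/J$, or if it is a hub with fewer than $n/J$ in-neighbors or fewer than $n/J$ out-neighbors in $U$. Since $H_j$ is a clique, it contains at most $\min(2^j,2n/J+2)$ nodes of the second kind. There are therefore $O(n/\sqrt J)$ poor nodes. Call an arc of $G[U]$ $J$-poor if its tail is ordinary, if its head has fewer than $n/J$ in-neighbors in $U$, or if it has a $J$-poor end. When $J$ is at most a fixed power of $\lambda$, there are $O(n^2/\sqrt J)$ such arcs.

Put $K_0=C'K^2$ and $K_{d+1}=C'K_d^4$, with $C'$ large in terms of $M$. The root is \emph{good} if its label is not $K_0$-poor. A child at depth $d+1$ is good if its parent is good and the arc between their labels is not $K_{d+1}$-poor. A good individual at depth $d$ has at least $n/K_d$ candidates for each child's label. Under the split rule this uses the fact that a good backward child is the tail of its arc, and hence a hub.

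We claim that an individual at depth $d$ is good and has a given label with probability at most $K_d/n$. This holds at the root. If it holds for a parent, then the parent is good and a given arc leads to the child with probability at most $2K_d^2/(rn^2)$. Summing over the arcs at one node proves the claim for the child. Summing over the poor arcs shows that the parent is good and the child is not with probability $O(1/\sqrt{C'})\le1/(8M)$. The root fails to be good with probability at most $1/(8M)$ as well. A child of a good parent repeats an earlier label with probability $o(1)$.

Thus with probability at least $3/4$ all individuals are good and all labels are distinct. The $2L$ arcs along a longest branch then have at least $L$ distinct tails. These are hubs greater than $n/K_{2L}$, which proves (a).

In case (b), a hub $x\in H_j$ that labels a good individual points to all of $H_{j-1}$, so it has at least $\alpha x/4$ out-neighbors in $U$. A given child therefore has a label below $r\alpha x/(32M)$ with probability at most $1/(8M)$. A good child of an individual with an ordinary label has a larger label than its parent. So with probability at least $1/2$, all labels also exceed $(n/64)(r\alpha/(32M))^{2L}$.
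\end{proof}

Let $\tau$ be the first moment at which at least $\alpha n/2$ nodes of $Q$ are marked, with $\tau=\infty$ if there is none. We call the fire \emph{large} if $\tau<\infty$. Before $\tau$, every marked node of $Q$ has more than $\alpha n/2$ unmarked neighbors in $H_{i-1}$. Put $\rho=\kappa\theta\alpha/16$ and $C_0=120/(\kappa\alpha^2)$. The next lemma rules out subfires that burn an intermediate number of nodes of $Q$ and end before $\tau$.

\begin{lemma}\label{lem:gap}
Condition on the history up to a moment before $\tau$.
\begin{enumerate}[{\rm (a)}]
\item If the top node of the stack is in $Q$, its subfire ends before $\tau$ with probability at most $1-\rho$.
\item Take any number of nodes from the top of the stack, and let $\ell\ge1$ be an integer. The probability that their subfires all end before $\tau$ and together contain more than $C_0\ell^2$ $Q$-steps is at most $(\ell+3)e^{-\rho\ell}$.
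\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\ell_0$ with $(\ell_0+3)e^{-\rho\ell_0}\le\theta/2$ and an integer $L>C_0\ell_0^2$. Take $w$ so large that $(\alpha/4)^{C_L}>2^{-w}$. Then the hubs in Lemma~\ref{lem:survive}(a) with $K=4/\alpha$, and those in Lemma~\ref{lem:survive}(b), belong to $Q$. We prove both parts together by induction on the number of unmarked nodes.

For (a), the top node has a set $B$ of at least $\alpha n/4$ unmarked neighbors in $H_{i-1}$ on one side. With probability at least $\kappa\alpha/8$ its selection is a single node of $B$, and that node is uniform in $B$. The subfire of this node burns $L$ nodes of $Q$ with probability at least $\theta$. By (b) for fewer unmarked nodes, it lasts until $\tau$ with probability at least $\theta/2$.

For (b), consider only steps in the given subfires. A \emph{fork} is a $Q$-step before $\tau$ whose selection consists of two nodes of $H_{i-1}$. The first is its \emph{lead} and the second its \emph{partner}. The \emph{depth} of a fork is the number of earlier forks whose lead's subfire is still running. By induction, (a) applies to leads and partners.

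Leads of forks of equal depth have disjoint subfires. So for each depth, the probability that $\ell$ of them end before $\tau$ is at most $e^{-\rho\ell}$. If a fork of depth $\ell$ occurs, then $\ell$ partners are waiting, and their subfires all end before $\tau$ with probability at most $e^{-\rho\ell}$. Thus, outside an event of probability $(\ell+1)e^{-\rho\ell}$, ending before $\tau$ implies that there are fewer than $\ell^2$ forks. Each $Q$-step before $\tau$ is a fork with conditional probability at least $\kappa\alpha^2/20$. Now \eqref{eq:mart} with this $\ell$ and $\eta=1/2$ gives (b).
\end{proof}

Part (b) with $\ell=\lambda$ and a union bound give two facts w.o.p.
\begin{enumerate}
\item[{\bf F1}] A node that waits during more than $\lambda^3$ $Q$-steps does not have its turn before $\tau$.
\item[{\bf F2}] A fire that is not large burns at most $\lambda^4$ nodes of $Q$.
\end{enumerate}
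The proof also shows the following.
\begin{enumerate}
\item[{\bf F3}] A subfire started as in Lemma~\ref{lem:survive}(a) with $K=4/\alpha$, or as in Lemma~\ref{lem:survive}(b), makes the fire large with probability at least $\theta/2$.
\end{enumerate}

We next show that a large fire leaves many nodes of any well-connected set on the stack.

\begin{lemma}\label{lem:deposit}
There is a $c_0\in(0,1)$, independent of $\beta,\beta',w$, with the following property. Let $A$ be a set of at least $\sigma n$ nodes, each with at least $\sigma n$ neighbors in $Q$, and let $T\le c_0\sigma^2n$. Suppose that $\sigma\le1$ and that $\sigma$ and $T/n$ are at least a fixed negative power of $\lambda$.Then w.o.p., if the fire is large, at least $c_0\sigma^2T$ nodes of $A$ are marked at $Q$-steps numbered in $(T/2,T]$ and are waiting at $\tau$.
\end{lemma}
\begin{proof}
Consider the fire up to $Q$-step number $T$. By \eqref{eq:marked}, at most $CT\le\min(\alpha,\sigma)n/4$ nodes of $Q$ are marked. So each step of a node of $A$ selects a node of $Q$ with probability at least $\kappa\sigma/4$. By \eqref{eq:mart} there are at most $CT/\sigma$ such steps. By \eqref{eq:marked}, at most $CT/\sigma\le\sigma n/2$ nodes of $A$ are marked. Hence there are always at least $\sigma^2n^2/4$ adjacent pairs $(x_2,u)\in Q\times A$ with both nodes unmarked.

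Say that $Q$-step $j$ \emph{succeeds} if all of the following happen.
\begin{itemize}
\item Its selection is a single node $x_1\in H_{i-1}$.
\item The selection of $x_1$ is a single node $x_2\in Q$.
\item The selection of $x_2$ is a node $x_3\in H_{i-1}$ followed by a node $u\in A$.
\item The subfire of $x_3$ contains more than $\lambda^3$ $Q$-steps.
\end{itemize}
For each pair $(x_2,u)$ there are at least $(\alpha n/2)^2$ choices of $(x_1,x_3)$. By \eqref{eq:rule}, the first three events have probability at least $c\sigma^2$. If the subfire of $x_3$ lasts until $\tau$, it marks and processes at least $\alpha n/4$ nodes of $Q$. By Lemma~\ref{lem:gap}(a), the last event thus has conditional probability at least $\rho$.

Success of step $j$ is decided before $Q$-step $j+\lambda^3+4$. Apply \eqref{eq:mart} separately to each residue class modulo $\lambda^3+4$ of the indices $j\in(T/2,T-2]$. A large fire has more than $T$ $Q$-steps, so it has at least $c\sigma^2T-O(\lambda^4)$ successes. They give distinct nodes $u$, which are waiting at $\tau$ by {\bf F1}.
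\end{proof}

\begin{lemma}\label{lem:few}
Fix $\delta>0$, possibly depending on $w$. W.o.p., at most $\delta n$ of the nodes waiting at $\tau$ have $\delta n$ or more unmarked hub neighbors when their turn comes.
\end{lemma}
\begin{proof}
Such a node has at least $\delta n/2$ unmarked hub neighbors on one side. By \eqref{eq:rule} and Lemma~\ref{lem:survive}(a), for every fixed $L$ its subfire burns $L$ nodes with conditional probability at least $\kappa\delta\theta/4$. These subfires are disjoint, so at most $2n/L$ of them can do this. Take $L$ large in terms of $\delta$ and apply \eqref{eq:mart}.
\end{proof}

We can now show that a large fire misses no young hub.

\begin{lemma}\label{lem:hub}
Put $\beta'=c_0^2\beta^4$. W.o.p., the newcomer is a hub if and only if its fire is large. Moreover, w.o.p.\ every node that is marked at one of the first $n/\lambda$ $Q$-steps and is waiting at $\tau$ has its turn after all young hubs have been marked.
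\end{lemma}
\begin{proof}
The fire of a hub burns $H_{i-1}$ and is therefore large. Conversely, suppose that the fire is large. Lemma~\ref{lem:deposit} with $A=S_i$ and $\sigma=\beta$ shows that it burns $\beta'n$ nodes of $S_i$. It remains to treat the young hubs, which are those of epochs $i-w+1,\ldots,i$.

Put $\sigma=2^{-w-1}\min(\alpha,\beta')$, $T=c_0\sigma^2n/2$ and $P=c_0\sigma^2T$. For a young hub $y\in H_j$, let $A_y$ be its set of light out-neighbors in $S_j$. Then $|A_y|\ge\sigma n$, and each node of $A_y$ has at least $\sigma n$ neighbors in $H_{j-1}\subset Q$. Apply Lemma~\ref{lem:deposit} to every $A_y$ with parameter $T$, and to $H_{i-w+1}$ with parameter $2T$. At time $\tau$ the stack contains $P$ nodes of each $A_y$, and above all of these it contains $P$ nodes of $H_{i-w+1}$.

Each node of $H_{i-w+1}$ is adjacent to every other node of
\[
Q^+=H_{i-2w+2}\cup\cdots\cup H_i.
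\]
Apply Lemma~\ref{lem:few} with $\delta n=\kappa P/20$. Once the upper $P$ nodes have had their turns, fewer than $\delta n$ nodes of $Q^+$ are unmarked.

Now fix $y$ and follow the $P$ waiting nodes $u\in A_y$. By the definition of $S_j$, all hub in-neighbors of $u$ are in $Q^+$. If at least $D$ of them are unmarked at its turn, then $u$ selects one with probability at least $\kappa/2$. By \eqref{eq:mart}, this situation occurs at most $4(\delta n+2\lambda)/\kappa\le P/2$ times.

At each of the other turns, $u$ has at most $2D$ unmarked neighbors. It then selects $y$, if $y$ is still unmarked, with probability at least $\kappa/(2D)$. Since $P/D\gg\lambda$, the node $y$ is w.o.p.\ marked by the end of these turns.

Finally, all the waiting nodes used here were marked after $Q$-step $T/2>n/\lambda$. This gives the second assertion.
\end{proof}

\section{From one epoch to the next}\label{sec:epoch}

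Suppose that $G_n$ is regular. We stop the process if {\bf R2} fails, so that Section~\ref{sec:fire} applies to every fire that is run. We first show that w.o.p.\ the process is not stopped.

\begin{lemma}\label{lem:ordinary}
W.o.p., the ordinary nodes of epoch $i$ have total out-degree at most $n\lambda^7$.
\end{lemma}
\begin{proof}
Let $x(u)$ be the current number of ordinary nodes of this epoch that point to $u$. Consider the moments of a fire at which $u$ is marked, the stack is empty and $\tau$ has not occurred. Every fire counted by $x(u)$ ends at such a moment. At each such moment, with probability at least $\eps\alpha\rho/4$, another ambassador is drawn, lies in $H_{i-1}$, and makes the fire large. By \eqref{eq:mart} and Lemma~\ref{lem:hub}, every node $u$ always has at least $cx(u)-2\lambda$ in-neighbors in $H_i$.

Call a step of $u$ \emph{early} if $x(u)<\lambda^5$. Let $E(v)$ be the number of early steps in the fire of an ordinary node $v$. Then $\sum_vE(v)\le2n\lambda^5$. By {\bf F2}, at every other step of such a fire, $u$ has at least $cx(u)/2\ge\lambda$ unmarked in-neighbors in $Q$.

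Under the pooled rule, a step with at least $\lambda$ unmarked neighbors selects $\mu-o(1)$ nodes on average. Fix $\mu'\in(1,\mu)$. By \eqref{eq:mart},
\[
|F(v)|\ge\mu'\bigl(|F(v)|-E(v)\bigr)-C\lambda^2.
\]
Hence $|F(v)|\le C(E(v)+\lambda^2)$, and summing over $v$ proves the lemma for this rule.

Under the split rule, fix a power of two $M\ge\lambda^6$ and consider an ordinary $v$ with $M\le|F(v)|<2M$. In the following applications of \eqref{eq:mart}, we count only steps taken while fewer than $2M$ nodes, and at most $\lambda^4$ nodes of $Q$, are marked. This includes all steps of the fire of $v$.

A step of $u$ that is not early is \emph{narrow} if $u$ has at most $x(u)M/\lambda^5$ unmarked in-neighbors, and \emph{wide} otherwise. A narrow step selects a node of $Q$ with probability at least $c\lambda^5/M$. By {\bf F2} there are $O(M/\lambda)$ narrow steps. The number $W$ of wide steps is thus at least $|F(v)|-E(v)-O(M/\lambda)$.

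Call a node \emph{short} if its out-degree is at most $3M$, and let $d(u)$ be the number of short in-neighbors of $u$ at the end of the epoch or when the process is stopped. Let $I$ be the number of in-neighbors selected at wide steps, and let $I'$ of these be short. The others have at least $M$ unmarked out-neighbors at their turn. For any fixed $\eta\in(0,1)$, \eqref{eq:mart} gives
\begin{align*}
I&\ge(1-\eta)bW-O(\lambda^2),\\
|F(v)|&\ge I+(1-\eta)a(I-I')-O(\lambda^2),\\
I'&\le C\sum_{u\ {\rm wide}}\frac{\lambda^5d(u)}{Mx(u)}+O(\lambda^2).
\end{align*}
Since $b(1+a)>1$, a small $\eta$ yields
\[
|F(v)|\le C\Bigl(E(v)+\sum_{u\ {\rm wide}}\frac{\lambda^5d(u)}{Mx(u)}\Bigr).
\]
Sum over the nodes $v$ in this size class. For fixed $u$, the values of $x(u)$ that occur are distinct positive integers, and $\sum_ud(u)\le6Mn$. The sum is therefore $O(n\lambda^5\log n)$. There are $O(\log n)$ classes, and the fires smaller than all of them contribute $O(n\lambda^6)$.
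\end{proof}

The next lemma is the reason that the hubs keep pace with the network. Its lower bound on the probability of a large fire does not depend on the value of $\alpha$.

\begin{lemma}\label{lem:many}
W.o.p., at least $2\alpha n$ nodes of $(3n/2,2n]$ are hubs.
\end{lemma}
\begin{proof}
By \eqref{eq:mart} and Lemma~\ref{lem:hub}, it suffices to show that w.o.p.\ each fire in this interval is large with conditional probability at least $10\alpha$. If $|Q|\ge\gamma n/8$ at time $n$, then the first ambassador is in $Q$ with probability at least $\gamma/16$, and {\bf F3} gives the bound $\gamma\theta/32\ge10\alpha$.

Suppose instead that $|Q|<\gamma n/8$ at time $n$. Delete from $\Gamma_n$ the hubs, the seed and the nodes that are not young. Every other seed node is a hub, so for large $w$ we delete at most $\gamma n$ nodes. By Lemma~\ref{lem:sep} with $\delta=1/4$, some remaining component $R$ has at least $n/4$ nodes, since otherwise the components could be grouped into two sets of that size. We show that many nodes of $R$ acquire many hub neighbors.

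\emph{Joining $R$ to $S_i$.} During $(n,5n/4]$ we choose \emph{targets} in $R$. A node of $R$ is \emph{far} if its distance in $R$ from every current target exceeds $2h$, where $h$ is a constant. Suppose a newcomer has exactly two ambassadors, the first in $S_i$ and the second far, and no neighbors are selected in its fire. This newcomer is ordinary, and we make its second ambassador a target.

As long as $n/8$ nodes are far, each newcomer creates a target with probability at least $c\beta$. The balls of radius $h$ about the targets are disjoint and have at least $h$ nodes each, so there are at most $n/h$ targets. For $h$ large in terms of $\beta$, \eqref{eq:mart} shows that fewer than $n/8$ nodes are far at time $5n/4$.

Put $m=2h+2$. Let $\Gamma'$ be the graph induced by $\Gamma_{5n/4}$ on the young ordinary nodes, and let $V_l$ be the set of nodes within distance $l$ of $S_i$ in $\Gamma'$. We have shown that $|V_m|\ge n/8$.

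\emph{Spreading along $\Gamma'$.} Divide $(5n/4,3n/2]$ into $m$ stages of equal length, up to rounding. In the rest of this proof, constants may depend on $m$. Every fire is large with probability at least $\alpha\rho/2$, so w.o.p.\ each stage contains at least $cn$ hubs. Set
\[
f=n\lambda^{-m-2},\qquad\sigma_0=\lambda^{-m-4},\qquad\sigma_{l+1}=\frac{\sigma_l^4}{\lambda D}.
\]
At all times, at most $f$ ordinary nodes are not light. We claim that after stage $l$, all but $(3\lambda)^lf$ nodes of $V_l$ have at least $\sigma_ln$ neighbors in $Q$. For $l=0$ this follows from the definition of $S_i$.

Assume the claim for $l$, and let $V_l'$ be the set of nodes of $V_l$ that meet the bound. Call a node of $V_{l+1}$ \emph{deficient} while it has fewer than $\sigma_{l+1}n$ neighbors in $Q$. Suppose that, before each fire of stage $l+1$, more than $f$ deficient nodes have a light $\Gamma'$-neighbor in $V_l'$. Degrees in $\Gamma'$ are at most $\lambda$, so we can match a set $A$ of at least $f/\lambda\ge\sigma_ln$ light nodes of $V_l'$ to distinct deficient neighbors.

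Apply Lemma~\ref{lem:deposit} to $A$ with $T=c_0\sigma_l^2n\le n/\lambda$. By Lemma~\ref{lem:hub}, in a large fire at least $c_0^2\sigma_l^4n$ nodes of $A$ have their turns after all young hubs are marked. These nodes are young and light, so each then has at most $D$ unmarked neighbors. Its match is either marked already or selected with probability at least $\kappa/D$. Hence every hub of the stage points to at least $c\sigma_l^4n/D$ deficient nodes.

Over the stage, deficient nodes thus receive at least $c\lambda\sigma_{l+1}n^2$ arcs from hubs. This is impossible, because a node receives at most $\sigma_{l+1}n+1$ such arcs while it is deficient. So at some time in the stage, and therefore at its end, the number of deficient nodes is at most
\[
f+(3\lambda)^lf+\lambda\bigl((3\lambda)^lf+f\bigr)\le(3\lambda)^{l+1}f.
\]
This proves the claim.

\emph{Starting large fires.} Since $(3\lambda)^mf=o(n)$, at every time after $3n/2$ there are at least $n/10$ light nodes $u>n/64$ with at least $\sigma_mn$ neighbors in $Q$. The first ambassador is such a node with probability at least $1/20$. With probability at least $\kappa/2$, its selection is a single hub in-neighbor, which is uniform among at least $\sigma_mn/2$ of them. This is the situation of Lemma~\ref{lem:survive}(b). By {\bf F3}, the fire is large with probability at least $\kappa\theta/80\ge10\alpha$.
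\end{proof}

It remains to replace $S_i$ with no loss in $\beta$.

\begin{lemma}\label{lem:sources}
For a suitable $\beta$ and all large $w$, w.o.p.\ $|S_{i+1}|\ge2\beta n$.
\end{lemma}
\begin{proof}
Call $v$ a \emph{leaf} of $x$ if $F(v)=\{x\}$. While fewer than $\alpha n/2$ nodes of $H_{i-1}$ have a leaf, a newcomer gives a leaf to another one with probability at least $(1-\eps)\kappa\alpha/4$. So by time $3n/2$, w.o.p.\ at least $\sigma n$ of them have a leaf, where $\sigma=(1-\eps)\kappa\alpha/20$.

Consider a later large fire. By Lemma~\ref{lem:deposit}, at least $c_1n$ of these nodes are waiting at $\tau$, where $c_1=c_0^2\sigma^4$. Put $c_2=\kappa c_1/20$. These nodes are adjacent to all other nodes of $Q$. By Lemma~\ref{lem:few}, at least $c_1n/2$ of them have their turns when fewer than $c_2n$ nodes of $Q$ are unmarked.

If half of the latter find their leaves marked, then $c_1n/4$ ordinary nodes burn. Otherwise at least $c_1n/4$ of them have an unmarked neighbor, and each of those selects some node with probability at least $\kappa$. They then select at least $\kappa c_1n/8-2\lambda$ nodes, of which fewer than $c_2n$ are in $Q$. In both cases at least $c_2n$ nodes outside $Q$ burn.

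The constant $c_2$ does not depend on $\beta$, $\beta'$ or $w$. Put $\beta=\alpha c_2/8$, and take $w$ so large that $2^{2-w}\le c_2/2$. Then every hub in $(3n/2,2n]$ points to at least $c_2n/2$ ordinary nodes greater than $n2^{2-w}$.

Let $k\ge2\alpha n$ be the number of these hubs. Nodes that receive fewer than $c_2k/8$ of these arcs account for at most $c_2kn/4$ of them. Any node receives at most $k$. Hence at least $c_2n/4\ge2\beta n$ nodes receive at least $c_2k/8\ge2\beta n$ arcs each, and these nodes belong to $S_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Start from the seed with $2^{i_0}$ nodes. By Lemmas~\ref{lem:ordinary}--\ref{lem:sources}, the probability that $G_{2^i}$ is regular and $G_{2^{i+1}}$ is not is $2^{-\omega(i)}$, uniformly in $i_0\le i$. The sum of these probabilities over $i\ge i_0$ tends to zero as $i_0\to\infty$. If all these graphs are regular, then for $2^i\le t<2^{i+1}$ the clique $H_{i-1}$ has at least $\alpha t/2$ nodes. This proves (a).

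For (b), put $\delta=\min(\alpha,\eta)/2$ and $\gamma'=\gamma(\delta)$. Almost surely the conclusion of Lemma~\ref{lem:sep} holds for all large $t$. Consider the breadth-first layers of $\Gamma_t$ around $H_{i-1}$. One of the layers at distances $1,\ldots,\lceil2/\gamma'\rceil$ has at most $\gamma't/2$ nodes. For large $t$, this layer and the seed form a set $B$ of at most $\gamma't$ nodes that is disjoint from $H_{i-1}$.

At least $\delta t$ nodes outside $B$ lie in earlier layers. By Lemma~\ref{lem:sep}, fewer than $\delta t$ other nodes lie outside $B$. So all but $\eta t$ nodes are within distance $\lceil2/\gamma'\rceil$ of a clique, and (b) holds with $d=2\lceil2/\gamma'\rceil+1$.

Finally, the process started from a single node reaches the seed with positive probability.
\end{proof}

\section{Conclusions}

With pooled burning and any positive rate of further ambassadors, the forest fire model has a quadratic expected number of arcs exactly when the mean budget exceeds one. Away from the critical value, an exponent strictly between 1 and 2 cannot describe the long-run growth of this expectation. The dense phase contains a clique of linear size, which should be kept in mind when the model is used to generate test instances for problems such as influence maximization.

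The first open question is whether the dense phase is reached almost surely from a single node. Our lower bound on its probability comes from forcing a large seed and is extremely small. The theorem therefore says little about networks of the sizes used in simulations.

The second is whether the threshold stays the same with one ambassador, or when nodes are processed breadth first. Further ambassadors are essential to Lemmas~\ref{lem:sep}, \ref{lem:ordinary} and~\ref{lem:many}, and the recursive order is used from Lemma~\ref{lem:gap} on.

The last concerns the split rule in the range $b+ab\le1<b+a$. There a fire need not be able to exhaust the hubs, and an intermediate densification exponent remains possible.

\end{document}
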